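# Proxy Voting Beyond the Line: The Accuracy of the Median in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random sample of $n$ voters decides for a large population, and everyone else delegates to the nearest sampled voter. Cohensius, Mannor, Meir, Meirom and Orda proved that for symmetric populations on an interval, the weighted median has mean squared error $O(1/n^2)$, against order $1/n$ without proxies. We determine how far this law extends. We consider the geometric median in $\mathbb R^d$, and densities of bounded support that are positive and Lipschitz near their median. Such a density is *regular* if it is positive and Lipschitz on a convex support.

The error is $\Theta(1/n^2)$ on the line, in the plane if the density is symmetric or regular, and in three dimensions if it is both. In three dimensions neither condition can be dropped. From dimension four on, the error is never $O(1/n^2)$. We find its exact order in every dimension for all symmetric regular densities and for generic regular ones. For large $n$, proxies help every symmetric population of this kind, but harm generic regular populations in dimension five and above.

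## 1 Introduction

In the late 1960s, Tullock [17] and Miller [12] proposed that a representative's vote should count once for every citizen who chose her. The idea is most attractive when few people take part in a decision. A small random committee gives a noisy picture of the population, and the number of followers of each member indicates how to correct it.

Cohensius et al. [7] made this quantitative. Suppose that opinions on an interval have a symmetric density that is bounded away from zero near its median. Their main theorem says that proxies reduce the mean squared error of the median of $n$ random voters from order $1/n$ to $O(1/n^2)$ [7, Theorem 4]. They conjectured that symmetry is unnecessary [7, Conjecture 3]. Their proof uses a special property of the line: the weighted median is exactly the sampled voter nearest to the true median.

Many decisions have several coordinates. A town that locates a school, for example, chooses a point on a map. In $\mathbb R^d$ the nearest sampled voter is at distance about $n^{-1/d}$ from the optimum, so the argument from the line cannot give the same rate. We show that the $1/n^2$ law nevertheless survives up to dimension three. The reason is a cancellation: when a new proxy appears away from the boundary, the displacements of the votes that she attracts add up to zero, to first order.

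### Contribution and Structure

Section 3 settles the conjecture on the line, assuming a finite moment of some positive order. This part is easy. Our main results are in Section 4. They concern the geometric median for $d\ge2$, and densities of bounded support that are positive and Lipschitz near the median.

- **A lower bound.** For every such density, the loss is $\Omega(n^{-2})$ if $d\le3$, $\Omega(n^{-2}\log n)$ if $d=4$, and $\Omega(n^{-1-4/d})$ if $d\ge5$ (Theorem 5).
- **Symmetric densities.** The loss is $O(n^{-1-2/d})$, however rough the density is away from the median. In the plane this is $O(n^{-2})$. The exponent is optimal (Theorem 6 and Proposition 7).
- **Symmetric regular densities.** The loss is $\Theta(n^{-2})$ also for $d=3$. For $d\ge4$ it is $\Theta(n^{-1-3/d})$, unless the support is a ball, in which case it meets the lower bound (Theorem 8).
- **Regular densities without symmetry.** The loss is $\Theta(n^{-2})$ in the plane, and generically $\Theta(n^{-4/d})$ for $d\ge3$ (Theorem 8 and Proposition 11). Thus the analogue of the conjecture fails in dimension three.

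Table 1 collects these rates.

## 2 Preliminaries

The population is a probability density $f$ on $\mathbb R^d$, with measure $\mu$. Distances are Euclidean, and $B(x,r)$ is an open ball. The positions $S_N=\{s_1,\dots,s_n\}$ of the $n$ *agents* are drawn independently from $f$, and all agents vote. The density is *symmetric* if $f(z+x)=f(z-x)$ for some $z$ and all $x$.

**Mechanism.** For weights $\mathbf w$, the Median mechanism returns a point
$$\mathbf{md}(S_N,\mathbf w)\in\arg\min_\theta\sum_j w_j|s_j-\theta|,$$
with lexicographic tie-breaking. The optimal outcome $x^*$ minimizes $\int(|x-\theta|-|x|)\,d\mu(x)$. For $d=1$ these are the usual medians. For $d\ge2$ they are geometric medians, and $x^*$ is unique by strict convexity.

**Proxies and weights.** For a finite set $S$, let $J_S(x)$ be its point nearest to $x$, and let $R_S(x)=|J_S(x)-x|$. In the Basic scenario $B$, every agent has weight $1/n$. In the Proxy scenario $P$, the weights are $w_j=\mu\{x:J_{S_N}(x)=s_j\}$.

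**Evaluation.** As in [7], the *loss* in scenario $Q\in\{B,P\}$ is
$$\mathcal L^Q(n)=\mathbb E\,|\mathbf{md}(S_N,\mathbf w)-x^*|^2 .$$

**Populations.** Let $K$ be the convex hull of the support of $f$.

- $f$ is *admissible* if $K$ is bounded, and $f$ is Lipschitz and bounded away from zero on some ball $B(x^*,4r_0)$.
- $f$ is *regular* if its support is a compact convex set $K$ on which $f$ is positive and Lipschitz.

Uniform and truncated Normal densities on convex bodies are regular. A regular density is admissible, because the condition $\int\frac{x-x^*}{|x-x^*|}\,d\mu=0$ keeps $x^*$ off every supporting hyperplane of $K$.

**Notation.** We translate so that $x^*=0$, and put $U=B(0,r_0)$ and $h=n^{-1/d}$. The distance from $y$ to $\partial K$ is $\delta(y)$. On $\partial K$, the surface measure is $\sigma$ and the outer unit normal is $\nu$. For a random vector, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

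Throughout, $f$ is fixed and $n$ is large. Positive constants $c$, and those implied by $\lesssim$, $O$, $\Omega$ and $\Theta$, may depend on $f$ and $d$.

## 3 Median Voting on an Interval

On the line, the weighted median in scenario $P$ is almost surely the agent nearest to $x^*$ [7, Lemma 1]. The argument of [7] then extends with little change.

**Proposition 1.** *Let $d=1$. Suppose that $f$ is bounded away from zero near $x^*$ and has a finite absolute moment of some order $\gamma>0$. Then $\mathcal L^P(n)=O(n^{-2})$. If $f$ is also continuous at $x^*$, then $n^2\mathcal L^P(n)\to 1/(2f(x^*)^2)$.*

*Proof.* Put $p(r)=\mu([-r,r])$, so that $\mathcal L^P(n)=\int_0^\infty 2r(1-p(r))^n\,dr$. Choose $\epsilon>0$ with $p(r)\ge cr$ on $[0,\epsilon]$, and an integer $k>2/\gamma$. The integral over $r>\epsilon$ is at most
$$(1-p(\epsilon))^{n-k}\int_0^\infty 2r(1-p(r))^k\,dr .$$
The last integral is finite by Markov's inequality, so this part is exponentially small.

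The remaining part is $n^{-2}\int_0^{n\epsilon}2t(1-p(t/n))^n\,dt$, whose integrand is at most $2te^{-ct}$. If $f$ is continuous at $0$, the integrand tends to $2te^{-2f(0)t}$, and dominated convergence gives the limit. ∎

## 4 Median Voting in Euclidean Space

From now on $d\ge2$ and $f$ is admissible. Define
$$u(x)=\frac{x}{|x|},\qquad A(x)=\nabla u(x)=\frac{I-u(x)u(x)^{\mathsf T}}{|x|},\qquad H=\int A\,d\mu .$$
Then $\int u\,d\mu=0$. The matrix $H$ is finite, and it is positive definite because $\mu$ is not carried by a line.

For $y\neq0$ and $t=|z-y|/|y|$,
$$|u(z)-u(y)|\le2\min(1,t),\qquad |u(z)-u(y)-A(y)(z-y)|\lesssim\min(t,t^2).\tag{1}$$
The first bound follows from the triangle inequality. The second is Taylor's theorem for $t\le1/2$, and for $t>1/2$ its left side is at most $2+t$. Both hold at $z=0$ if $u(0)$ is any vector of length at most one.

### 4.1 From the median to a weighted sum

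Let $T$ be a sample of $n-1$ agents. An additional agent at $y\in K$ attracts the voters in the convex set
$$V(y)=\{x\in K:|x-y|<R_T(x)\}.$$
Write $\rho=\rho(y)=\sup_{x\in V(y)}|x-y|$.

**Lemma 2.** *Let $y\in U$, or let $f$ be regular and $y\in K$. Then $\mu(V(y))\lesssim\rho^d$, and every $x\in V(y)$ satisfies $R_T(x)\le3\rho$ and $|J_T(x)-y|\le4\rho$. Moreover, uniformly in $y$,*
$$\Pr(\rho>th)\lesssim e^{-ct^d}\qquad(t>0).$$

*Proof.* The mass bound follows from the upper bound on $f$ when $\rho\le r_0$, and is trivial otherwise. The set $V(y)$ contains the open segment from $y$ halfway to $J_T(y)$. Hence $R_T(y)\le2\rho$, which gives the two distance bounds.

Let $r\le r_0$, and fix an $r/2$-net of $K\cap\partial B(y,r)$ with $O(1)$ points. If $\rho>r$, convexity gives a point $x\in V(y)$ with $|x-y|=r$, and $B(x,r)$ misses $T$. So $B(x',r/2)$ misses $T$ for some net point $x'$.

This ball has mass $\gtrsim r^d$. Indeed, for $y\in U$ it lies in $B(0,4r_0)$. For regular $f$ it contains a copy of $K$ shrunk towards $x'$ by the factor $r/(3\operatorname{diam}K)$. Thus $\Pr(\rho>r)\lesssim e^{-cnr^d}$. Since $\rho\le\operatorname{diam}K$, the bound extends to all $r$ with a smaller $c$. ∎

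The loss is governed by the total pull of the agents at the optimum,
$$F=\sum_jw_j\,u(s_j).$$

**Lemma 3.**

*(a) In either scenario, if $\alpha_n\ge n^{-2}$ and $\mathbb E|F|^4\lesssim\alpha_n^2$, then $\mathcal L^Q(n)=\mathbb E|H^{-1}F|^2+o(\alpha_n)$.*

*(b) In scenario $P$, we have $\mathcal L^P(n)\lesssim\mathbb E|F|^2+o(n^{-2})$ and $\mathbb E|F|^2\lesssim\mathcal L^P(n)+o(n^{-2})$.*

*Proof.* Let $\theta$ be the outcome. It lies in $K$, and for a suitable value of $u(0)$ of length at most one,
$$\sum_jw_j\,u(s_j-\theta)=0.\tag{2}$$

*Step 1: $|\theta|\lesssim|F|$ outside an event of probability $O(e^{-cn})$.* For a unit vector $e$ and $|v|\le\operatorname{diam}K$, we have $|v|-\langle e,v\rangle\ge(|v|^2-\langle e,v\rangle^2)/(2\operatorname{diam}K)$. Taking $e=u(s_j)$ and $v=s_j-\theta$ gives
$$0\ge\sum_jw_j(|s_j-\theta|-|s_j|)\ge-\langle F,\theta\rangle+\frac{\sum_jw_j\big(|\theta|^2-\langle u(s_j),\theta\rangle^2\big)}{2\operatorname{diam}K}.$$

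Let $e_1,e_2$ be coordinate vectors. With probability $1-O(e^{-cn})$, both balls $B(r_0e_i,r_0/10)$ contain at least $cn$ agents. Then, in either scenario, the agents in each $B(r_0e_i,3r_0/10)$ have total weight $\gtrsim1$. Their directions are within angle $\pi/8$ of $e_i$. Every line through $0$ makes an angle of at least $\pi/4$ with one of $e_1,e_2$. So the last sum is $\gtrsim|\theta|^2$. This proves the claim and the first half of (b).

*Step 2: linearization.* Put $\hat H=\sum_jw_jA(s_j)$ and $G=\sum_jw_j|s_j|^{-3/2}$. By (1), (2) and $\min(t,t^2)\le t^{3/2}$,
$$|F-\hat H\theta|\lesssim|\theta|^{3/2}G .$$
By Lemma 2, $\mathbb E[w_j\mid s_j=y]\lesssim1/n$ for $y\in U$. Hence $\mathbb EG\lesssim1+\int_U|y|^{-3/2}dy\lesssim1$.

The measure with mass $w_j$ at $s_j$ converges weakly to $\mu$ almost surely. In scenario $P$ this holds because $J_{S_N}(x)\to x$ on the support. The agents in $B(0,\epsilon)$ contribute at most $\epsilon^{1/2}G$ to $\hat H$. It follows that $\hat H\to H$ and $F\to0$ in probability, and then $\theta\to0$ by Step 1.

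On the good event of Step 1 we therefore have $|\theta-H^{-1}F|\le\epsilon_n|F|$, where $\epsilon_n$ is uniformly bounded and tends to zero in probability. By Cauchy–Schwarz, $\mathbb E[\epsilon_n^2|F|^2]=o(\alpha_n)$. This proves (a).

*Step 3: the second half of (b).* Let $r=h\log n$. Covering $B(0,2r_0)$ by $O(n)$ balls of radius $r/2$ shows that $R_{S_N}\le r$ there, except with probability $O(ne^{-c\log^dn})=o(n^{-2})$. On this event, convexity of the cells implies that all followers of an agent in $U$ are within distance $r$ of her.

So the agents in $B(0,r)$ have total weight $\lesssim r^d$, and the followers $x$ of an agent $s_j\in U\setminus B(0,r)$ satisfy $|x|\le2|s_j|$. Thus
$$\sum_{|s_j|>h^{3/2}}\frac{w_j}{|s_j|}\lesssim r^dh^{-3/2}+\int\frac{d\mu(x)}{|x|}+\frac1{r_0}\lesssim1 .$$
By (1) and (2),
$$|F|\le2\sum_jw_j\min\Big(1,\frac{|\theta|}{|s_j|}\Big)\lesssim|\theta|+r^d\,\mathbf 1\{\min_j|s_j|\le h^{3/2}\}.$$
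The last term has second moment $\lesssim r^{2d}nh^{3d/2}=n^{-5/2}\log^{2d}n$. ∎

In the Basic scenario, $F$ is an average of independent, bounded, centered vectors. Part (a) then recovers the classical rate (see [6]):
$$n\,\mathcal L^B(n)\to\int|H^{-1}u|^2\,d\mu>0.\tag{3}$$
The rest of this section concerns scenario $P$.

### 4.2 The influence of one agent

Write $F(S)=\int u(J_S(x))\,d\mu(x)$, so that $F=F(S_N)$. The *influence* of an agent at $y$ is
$$D(y)=D_T(y)=F(T\cup\{y\})-F(T)=\int_{V(y)}\big(u(y)-u(J_T(x))\big)\,d\mu(x).$$

The function $\tau(x)=\frac12\big(R_T(x)^2-|x-y|^2\big)_+$ is Lipschitz on $K$. Almost everywhere, its gradient is $y-J_T(x)$ on $V(y)$ and zero elsewhere. The divergence theorem gives
$$W(y):=\int_{V(y)}(y-J_T(x))\,dx=\int_{\partial K}\tau\,\nu\,d\sigma.\tag{4}$$
In particular, $W(y)=0$ when the cell does not reach the boundary. That case is Sibson's identity [14], and it is the cancellation mentioned in the Introduction.

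**Lemma 4.**

*(a) For $y\in U\setminus\{0\}$, we have $\|D(y)\|_4\lesssim n^{-1}\min(1,h^2/|y|^2)$.*

*(b) If $f$ is regular and $y\in K\setminus U$, then*
$$\|D(y)-f(y)A(y)W(y)\|_4\lesssim\frac{h^2}n,\qquad\|W(y)\|_4\lesssim\frac hn\,e^{-c\delta(y)/h}.$$
*If moreover $K$ is a ball centered at $0$, then $\|D(y)\|_4\lesssim h^2/n$.*

*Proof.* Suppose that $f$ is regular, or that $y\in U$ and $\rho\le r_0$. On $V(y)$ we then have $f(x)=f(y)+O(\rho)$. By (1) and Lemma 2, we also have
$$u(y)-u(J_T(x))=A(y)(y-J_T(x))+O(\rho^2/|y|^2).$$
Since $|y|$ is bounded, integration gives
$$|D(y)-f(y)A(y)W(y)|\lesssim\rho^{d+2}/|y|^2.\tag{5}$$

For (a), if $\rho\le r_0$ then $W(y)=0$, so $|D(y)|\lesssim\rho^{d+2}/|y|^2$. If $\rho>r_0$, the same bound follows from $|D(y)|\le2$. In addition, $|D(y)|\le2\mu(V(y))\lesssim\rho^d$. Now apply the tail bound of Lemma 2.

For (b), the first estimate follows from (5). The function $\tau$ is $O(\rho^2)$ and vanishes outside the closed ball of radius $\rho$ about $y$. By convexity, the part of $\partial K$ in that ball has area $O(\rho^{d-1})$. So (4) gives $|W(y)|\lesssim\rho^{d+1}\mathbf 1\{\rho\ge\delta(y)\}$, and Lemma 2 gives the second estimate.

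If $K$ is a centered ball of radius $a$, then $\nu(x)=x/a$. Since $A(y)y=0$, we get $A(y)\nu(x)=A(y)(x-y)/a$. Hence $|A(y)W(y)|\lesssim\rho^{d+2}$. ∎

Influences control the variance of $F$ from both sides. Let
$$g_i(y)=\mathbb E\big[D_{S_N\setminus\{s_i\}}(y)\mid s_1,\dots,s_{i-1}\big],\qquad\xi_i=g_i(s_i)-\int g_i\,d\mu .$$
Since $F(S_N\setminus\{s_i\})$ does not depend on $s_i$, the $\xi_i$ are the martingale differences of $F$. In particular $F-\mathbb EF=\sum_i\xi_i$.

Next, let $m(y)=\mathbb ED(y)$ and $\bar m=\int m\,d\mu$. The vectors $\mathbb E[F\mid s_i]-\mathbb EF=m(s_i)-\bar m$ are projections of $F-\mathbb EF$ onto mutually orthogonal subspaces of $L^2$. Bessel's inequality on the left, and Jensen's inequality applied to the $g_i$ on the right, give
$$n\int|m-\bar m|^2\,d\mu\ \le\ \mathbb E|F-\mathbb EF|^2\ \le\ n\int\mathbb E|D(y)|^2\,d\mu(y).\tag{6}$$

Finally, define
$$\lambda_n=\begin{cases}n^{-2},&d\le3,\\ n^{-2}\log n,&d=4,\\ n^{-1-4/d},&d\ge5.\end{cases}$$
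Polar coordinates and Lemma 4(a) show that
$$\frac1n\int_{h\le|y|<r_0}\frac{h^4}{|y|^4}\,dy=\Theta(\lambda_n),\qquad n\int_U\|D(y)\|_4^2\,d\mu(y)\lesssim\lambda_n.\tag{7}$$

### 4.3 Admissible populations

**Theorem 5.** *For every admissible $f$ in dimension $d\ge2$, $\mathcal L^P(n)=\Omega(\lambda_n)$. In particular, $n^2\mathcal L^P(n)\to\infty$ when $d\ge4$.*

*Proof.* An agent always pulls in her own direction. Since $u$ takes unit values,
$$\langle D(y),u(y)\rangle=\frac12\int_{V(y)}|u(y)-u(J_T(x))|^2\,d\mu(x)\ge0.\tag{8}$$

Let $h\le|y|<r_0$, and let $e$ be a unit vector orthogonal to $y$. With probability $\gtrsim1$, the ball $B(y,3h)$ contains exactly one point $s$ of $T$, and $s\in B(y+he,h/4)$. In that case every $x\in B(y,h/4)$ lies in $V(y)$ and has $J_T(x)=s$. Moreover,
$$|u(y)-u(s)|\ge\langle u(s),e\rangle\ge\frac h{3|y|}.$$
Hence $\langle m(y),u(y)\rangle\gtrsim h^2/(n|y|^2)$.

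Adding the same bound at $-y$ gives $|m(y)-m(-y)|\gtrsim h^2/(n|y|^2)$. Therefore
$$|m(y)-\bar m|^2+|m(-y)-\bar m|^2\gtrsim\frac{h^4}{n^2|y|^4}.$$
By (6) and (7), $\mathbb E|F|^2\gtrsim\lambda_n$. Lemma 3(b) completes the proof. ∎

The next theorem carries the bound of [7] to the plane. Away from the median it needs neither smoothness nor bounds on the density.

**Theorem 6.** *For every symmetric admissible $f$ in dimension $d\ge2$, $\mathcal L^P(n)=O(n^{-1-2/d})$. In the plane, $\mathcal L^P(n)=\Theta(n^{-2})$.*

*Proof.* By symmetry $\mathbb EF=0$, and in every dimension $\lambda_n\lesssim n^{-1-2/d}$. By Lemma 3(b), (6) and (7), the upper bound reduces to
$$\int_{K\setminus U}\mathbb E|D(y)|^2\,d\mu(y)\lesssim n^{-2-2/d}.\tag{9}$$

For $y\notin U$ and $x\in V(y)$, (1) gives $|u(y)-u(J_T(x))|\lesssim|y-J_T(x)|\le2R_T(x)$. Let $X,X',Y$ be three more independent draws from $f$. Expanding the square and using $2ab\le a^2+b^2$, the left side of (9) is
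$$\lesssim\mathbb E\big[R_T(X)^2\,\mathbf 1\{X,X'\in V(Y)\}\big].\tag{10}$$

Consider the $n+2$ exchangeable points $\Pi=T\cup\{X,X',Y\}$, whose distances are almost surely distinct. Let $r(x)$ be the distance from $x\in\Pi$ to its third nearest neighbor in $\Pi$. Then $R_T(X)\le r(X)$. On the event in (10), $Y$ is among the two nearest neighbors of both $X$ and $X'$.

A point $y$ is among the two nearest neighbors of only $O(1)$ points. To see this, cover $\mathbb R^d$ by $O(1)$ cones with apex $y$ and angular diameter less than $\pi/3$. In each cone, only the two points closest to $y$ can qualify. Averaging (10) over all ordered triples of $\Pi$ therefore bounds it by $O(n^{-3})\,\mathbb E\sum_{x\in\Pi}r(x)^2$.

No point lies in four of the balls $B(x,r(x)/2)$. Otherwise the center $x$ of the largest one would have three neighbors closer than $r(x)$. Since $K$ is bounded, $\sum_xr(x)^d\lesssim1$. Hölder's inequality gives $\sum_xr(x)^2\lesssim n^{1-2/d}$, which proves (9). The lower bound in the plane is Theorem 5. ∎

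The exponent cannot be improved in higher dimensions either.

**Proposition 7.** *For every $d\ge3$ there is a symmetric admissible $f$ with $\mathcal L^P(n)=\Omega(n^{-1-2/d}/\log^8n)$.*

*Proof.* For a large $k_0$, take disjoint cubes $Q_k$, $k\ge k_0$, of side $k^{-2}$ inside $\{x:x_1\ge2,\ |x|\le4\}$. Divide $Q_k$ into $L_k^d$ equal subcubes, where $L_k=\lfloor(2^kk^{-4})^{1/d}\rfloor$. Their side is $\ell_k=k^{-2}/L_k$.

In a subcube with center $z$, choose a unit vector $e\perp z$. Place two balls of radius $4^{-k}$, each with uniform density:

- a *light* ball at $z$, of mass $2^{-k}$;
- a *heavy* ball at $z'=z+\ell_ke/4$, of mass $k^22^{-k}$.

For large $k_0$ the total mass is below $1/4$. Add the mirror image in the origin, and spread the remaining mass uniformly on $B(0,1)$. The resulting density is symmetric and admissible.

Let $2^k\le n<2^{k+1}$. Let $y$ lie in a light ball within the cube concentric with $Q_k$ of half its side. Except with probability at most $2^ke^{-k^2/2}$, the sample $T$ meets every heavy ball of $Q_k$. On this event $R_T\le\sqrt d\,\ell_k$ on $Q_k$, so $V(y)\subset Q_k$ by convexity. Every voter in another ball of $Q_k$ has an agent closer than $y$. Thus $y$ attracts voters only from her own ball.

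If $T$ meets that ball, then $|D(y)|\lesssim2^{-k}4^{-k}$. With probability $\gtrsim1$ it does not. In that case all voters of the ball move to $y$ from the adjacent heavy ball, and
$$D(y)=2^{-k}\big(u(z)-u(z')+O(4^{-k})\big).$$
Hence $|m(y)|\gtrsim\ell_k/n$.

These points $y$ have total mass $\gtrsim k^{-4}$. Also $\bar m=0$ by symmetry, and $\ell_k\ge k^{-2}n^{-1/d}$. By (6), $\mathbb E|F|^2\gtrsim n^{-1-2/d}k^{-8}$. Apply Lemma 3(b). ∎

### 4.4 Regular populations

For regular $f$, the loss has three main sources: the agents near the median, the agents near the boundary, and a bias. The boundary is measured by
$$\Psi(f)=\int_{\partial K}f^{1-3/d}\,|H^{-1}A\nu|^2\,d\sigma .$$
For the bias, define for a scalar function $\psi$
$$\Lambda(\psi)=\frac{d+2}{d^2}\int_Kf^{-2/d}\langle\nabla f,\nabla\psi\rangle\,dx-\Big(2^{2/d}-1-\frac1d\Big)\int_{\partial K}f^{1-2/d}\,\partial_\nu\psi\,d\sigma .$$
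Let $\omega$ be the volume of the unit ball, and let $\gamma_d=\frac12\Gamma(1+2/d)\,\omega^{-2/d}$. With $u_1,\dots,u_d$ the coordinates of $u$, set
$$\beta(f)=\gamma_d\,H^{-1}\big(\Lambda(u_1),\dots,\Lambda(u_d)\big)^{\mathsf T}.$$

**Theorem 8.** *There are positive constants $a_2,a_3$ and $b_d$, independent of $f$, such that the following hold for every regular $f$.*

1. *If $d=2$, then $n^2\mathcal L^P(n)\to a_2\operatorname{tr}(H^{-2})+|\beta(f)|^2$.*
2. *If $d=3$ and $f$ is symmetric, then $n^2\mathcal L^P(n)\to a_3\operatorname{tr}(H^{-2})+b_3\Psi(f)$.*
3. *If $d\ge4$ and $f$ is symmetric, then $n^{1+3/d}\mathcal L^P(n)\to b_d\Psi(f)$. This limit is positive unless $K$ is a ball. If $K$ is a ball, then $\mathcal L^P(n)=\Theta(\lambda_n)$.*
4. *If $d\ge3$, then $n^{4/d}\mathcal L^P(n)\to|\beta(f)|^2$.*

We first compute the variance of $F$, and then its mean.

**Lemma 9.** *Let $f$ be regular. Put $v_n=\lambda_n$ if $K$ is a ball centered at $0$, and $v_n=\lambda_n+n^{-1-3/d}$ otherwise. Then $\mathbb E|F-\mathbb EF|^4\lesssim v_n^2$, and*
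$$\mathbb E|H^{-1}(F-\mathbb EF)|^2=\frac{a_d\operatorname{tr}(H^{-2})}{n^2}+\frac{b_d\Psi(f)}{n^{1+3/d}}+o(n^{-2}+n^{-1-3/d}),$$
*where the first term is present only for $d\le3$.*

*Proof.* Convexity gives $\delta(rp)\ge(1-r)r_0$ for $p\in\partial K$ and $0\le r\le1$. Hence $\int_Ke^{-c\delta(y)/h}dy\lesssim h$. Lemma 4 and (7) now yield
$$n\int\|D\|_4^2\,d\mu\lesssim v_n,\qquad\sup_y\|D(y)\|_4\lesssim\frac1n,\qquad\int\|D\|_4\,d\mu\lesssim\frac{h^2\log n}n.\tag{11}$$

*Fourth moment.* Rosenthal's inequality for martingale differences [5], applied to each coordinate, states that
$$\mathbb E\Big|\sum_i\xi_i\Big|^4\lesssim\mathbb E\Big(\sum_i\mathbb E\big[|\xi_i|^2\mid s_1,\dots,s_{i-1}\big]\Big)^2+\sum_i\mathbb E|\xi_i|^4 .$$
The $i$th conditional expectation is at most $\int|g_i|^2d\mu$, whose $L^2$ norm is at most $\int\|D\|_4^2\,d\mu$. Also $\mathbb E|\xi_i|^4\le16\int\|D\|_4^4\,d\mu$. By (11), the right side is $\lesssim v_n^2+n^{-2}v_n\lesssim v_n^2$.

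*Reduction to local quantities.* By (11), $\sum_i\mathbb E|\int g_i\,d\mu|^2\lesssim n^{-1}h^4\log^2n=o(n^{-1-3/d})$. Let $T_i',T_i''$ be samples of size $n-1$ that share $i-1$ points and are otherwise independent. Orthogonality of the $\xi_i$ gives
$$\mathbb E|H^{-1}(F-\mathbb EF)|^2=\sum_{i=1}^n\int\mathbb E\big\langle H^{-1}D_{T_i'}(y),H^{-1}D_{T_i''}(y)\big\rangle\,d\mu(y)+o(n^{-1-3/d}).\tag{12}$$
We write the sum as $n\int_0^1dt$, with $i=\lceil tn\rceil$.

Fix $t\in(0,1)$. Let $p$ be either $0$ or a boundary point with a unique supporting hyperplane, as $\sigma$-almost every boundary point is. Put $\epsilon=(nf(p))^{-1/d}$, and rescale by $x\mapsto(x-p)/\epsilon$. Up to a null set, the images of $K$ increase to a set $\mathbb H$. This is $\mathbb R^d$ if $p=0$, and the half-space $\{\langle x,\nu(p)\rangle\le0\}$ otherwise.

On every bounded window, the shared part and the two private parts of $T_i',T_i''$ converge in total variation to independent Poisson processes on $\mathbb H$, of rates $t$, $1-t$ and $1-t$. This is the Poisson limit of the binomial distribution, together with the continuity of $f$ on $K$. So the two samples converge to unit-rate processes $\eta',\eta''$, which are conditionally independent given their common part.

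Let $y=p+\epsilon z$ with $z$ fixed. If $\rho(y)\le L\epsilon$, an integral over $V(y)$ can be computed from the voters within $L\epsilon$ of $y$ and the agents within $4L\epsilon$ of $y$. The opposite event has probability $O(e^{-cL^d})$ by Lemma 2, whose proof also applies to the Poisson processes. Letting first $n$ and then $L$ tend to infinity, the rescaled integrals below converge in law, jointly for the two samples. They are bounded in $L^4$, so the expectations of their products converge too.

*Agents near the median.* Take $p=0$. Since $u$ is invariant under scaling, $nD(\epsilon z)$ converges to
$$D_\eta(z)=\int_{V_\eta(z)}\big(u(z)-u(J_\eta(x))\big)\,dx,$$
where $V_\eta(z)$ is the cell of $z$ in $\eta\cup\{z\}$. Also $n\,d\mu(y)=(f(\epsilon z)/f(0))\,dz$.

By Lemma 4(a), the rescaled integrand of (12) is $\lesssim\min(1,|z|^{-4})$ on $U$. This bound is integrable for $d\le3$. So the contribution of $U$ to (12) is $n^{-2}(\operatorname{tr}(H^{-2}M)+o(1))$, where
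$$M=\int_0^1\int_{\mathbb R^d}\mathbb E\big[D_{\eta'}(z)D_{\eta''}(z)^{\mathsf T}\big]\,dz\,dt .$$
The matrix $M$ commutes with every orthogonal map, so $M=a_dI$. Conditional independence and Jensen's inequality give $\operatorname{tr}M\ge\int|\mathbb ED_\eta(z)|^2dz$. This is positive, because $\langle D_\eta(z),u(z)\rangle>0$ almost surely, as in (8).

For $d\ge4$, the contribution of $U$ is $O(\lambda_n)=o(n^{-1-3/d})$.

*Agents near the boundary.* Outside $U$, replace $D(y)$ by $f(y)A(y)W(y)$. By Lemma 4(b), this changes (12) by $O(h^4/n)$. Use the coordinates
$$y=\Big(1-\frac{\epsilon s}{\langle p,\nu(p)\rangle}\Big)p,\qquad dy=\Big(1-\frac{\epsilon s}{\langle p,\nu(p)\rangle}\Big)^{d-1}\epsilon\,ds\,d\sigma(p),$$
where $p\in\partial K$, $\epsilon=(nf(p))^{-1/d}$ and $0<s<\langle p,\nu(p)\rangle/\epsilon$. After rescaling at $p$, the point $y$ becomes a fixed point at depth $s$ in $\mathbb H$.

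By (4) in the half-space, $\epsilon^{-d-1}W(y)$ converges to $\phi_\eta(s)\nu(p)$, where $\phi_\eta(s)=\int_{\partial\mathbb H}\tau\,d\sigma\ge0$. Thus $(n/\epsilon)f(y)A(y)W(y)$ converges to $\phi_\eta(s)A(p)\nu(p)$.

Since $\delta(y)\gtrsim hs$, Lemma 4(b) bounds the rescaled integrand by $O(e^{-cs})$. The scaling factors multiply to
$$n\cdot(\epsilon/n)^2\cdot\epsilon f(p)=n^{-1-3/d}f(p)^{1-3/d}.$$
By dominated convergence, $K\setminus U$ contributes $n^{-1-3/d}(b_d\Psi(f)+o(1))$, where
$$b_d=\int_0^1\int_0^\infty\mathbb E\big[\phi_{\eta'}(s)\phi_{\eta''}(s)\big]\,ds\,dt\ \ge\int_0^\infty(\mathbb E\phi_\eta(s))^2\,ds .$$
This constant is finite, and it does not depend on $p$, by invariance under rigid motions. It is positive because a cell reaches $\partial\mathbb H$ with positive probability. ∎

**Lemma 10.** *For regular $f$, $n^{2/d}H^{-1}\mathbb EF\to\beta(f)$.*

*Proof.* Write $J=J_{S_N}$ and $R=R_{S_N}$, and put
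$$E_n(\psi)=\mathbb E\int\big(\psi(J(x))-\psi(x)\big)\,d\mu(x).$$
Since $\int u\,d\mu=0$, we must show that $n^{2/d}E_n(u_k)\to\gamma_d\Lambda(u_k)$.

*Smooth functions.* Let $\psi$ be smooth, and let $Z(x)=J(x)-x$. Almost everywhere, $Z=-\frac12\nabla R^2$. Taylor's theorem and the divergence theorem give
$$E_n(\psi)=\frac12\mathbb E\Big[\int_KR^2\operatorname{div}(f\nabla\psi)\,dx-\int_{\partial K}R^2f\,\partial_\nu\psi\,d\sigma+\int Z^{\mathsf T}(\nabla^2\psi)Z\,d\mu\Big]+O(h^3).$$
Here we used $\Pr(R(x)>r)=(1-\mu(B(x,r)))^n\le e^{-cnr^d}$, uniformly on $K$. The same bound justifies the following limits and their integration.

At an interior point, $n\omega f(x)R(x)^d$ converges in law to a standard exponential variable, and the limit law of $n^{1/d}Z(x)$ is rotation invariant. Hence
$$n^{2/d}\,\mathbb ER^2\to2\gamma_df^{-2/d},\qquad n^{2/d}\,\mathbb E[ZZ^{\mathsf T}]\to\frac{2\gamma_d}df^{-2/d}I .$$
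At almost every boundary point, $K$ contains asymptotically half of a small ball, so the first limit is multiplied by $2^{2/d}$. Therefore $n^{2/d}E_n(\psi)/\gamma_d$ tends to
$$\int_Kf^{-2/d}\Big(\langle\nabla f,\nabla\psi\rangle+\Big(1+\frac1d\Big)f\Delta\psi\Big)dx-2^{2/d}\int_{\partial K}f^{1-2/d}\partial_\nu\psi\,d\sigma .$$
Integrating the Laplacian term by parts turns this into $\Lambda(\psi)$, because $1-(1+\frac1d)(1-\frac2d)=\frac{d+2}{d^2}$.

*The singularity.* Let $0<\kappa\le r_0$. Take a smooth cutoff $0\le\chi\le1$ that equals one near $0$, is supported in $B(0,\kappa)$, and has $|\nabla\chi|\lesssim1/\kappa$. Put $\psi=\chi u_k$. Since $d\ge2$, this function has an integrable weak gradient, and $\int|\nabla\psi|\lesssim\kappa^{d-1}$. Thus
$$\int|\psi(x+v)-\psi(x)|\,dx\lesssim\kappa^{d-1}|v| .$$

Let $\mu_{xy}=\mu(B(x,|x-y|))$. The density of $J(x)$ at $y$ is $nf(y)(1-\mu_{xy})^{n-1}$. Exchanging $x$ and $y$ and averaging gives
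$$E_n(\psi)=\frac n2\iint(\psi(y)-\psi(x))\big[(1-\mu_{xy})^{n-1}-(1-\mu_{yx})^{n-1}\big]\,d\mu(x)\,d\mu(y).$$

Pairs with $r=|x-y|>r_0$ contribute $O(ne^{-cn})$. For the other contributing pairs, both balls lie in $B(0,4r_0)$. The Lipschitz condition then gives $|\mu_{xy}-\mu_{yx}|\lesssim r^{d+1}$, so the bracket is $O(nr^{d+1}e^{-cnr^d})$. Hence
$$|E_n(\psi)|\lesssim\kappa^{d-1}n^2\int|v|^{d+2}e^{-cn|v|^d}dv+ne^{-cn}\lesssim\kappa^{d-1}n^{-2/d}+ne^{-cn}.$$
Also $|\Lambda(\psi)|\lesssim\kappa^{d-1}$. Apply the first part to $(1-\chi)u_k$, let $n\to\infty$, and then let $\kappa\to0$. ∎

*Proof of Theorem 8.* We have
$$\mathbb E|H^{-1}F|^2=|H^{-1}\mathbb EF|^2+\mathbb E|H^{-1}(F-\mathbb EF)|^2 .$$
For parts 1 and 4, apply Lemma 3(a) with $\alpha_n=n^{-4/d}$, together with Lemmas 9 and 10. Here $v_n=O(\alpha_n)$ for $d=2$, and $v_n=o(\alpha_n)$ for $d\ge3$.

If $f$ is symmetric, then $\mathbb EF=0$. The limits in parts 2 and 3 follow by taking $\alpha_n=n^{-1-3/d}$. If in addition $K$ is a ball, it is centered at $0$. Lemmas 3(b) and 9 then give $\mathcal L^P(n)=O(\lambda_n)$, which matches Theorem 5.

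It remains to decide when $\Psi(f)=0$. The kernel of $A(p)$ is the line through $p$. So $\Psi(f)=0$ exactly when $\nu(p)$ is parallel to $p$ almost everywhere. This says that the radial function of $K$, a Lipschitz function on the unit sphere, has zero gradient almost everywhere. Equivalently, $K$ is a centered ball. ∎

Without symmetry, the bias is usually present.

**Proposition 11.** *Let $d\ge3$. Among the regular densities with a given support $K$, those with $\beta(f)\ne0$ form an open dense set in the Lipschitz norm. We call them generic.*

*Proof.* The median $x^*$ is a unique minimizer, so it depends continuously on $f$. Hence so does $A(\cdot-x^*)$, both in $L^1(K)$ and uniformly on $\partial K$. Thus $\beta$ is continuous, and the set is open.

Now suppose that $\beta(f)=0$, with $x^*=0$. The function $g=f^{-2/d}u_1/|x|^2$ is unbounded near $0$, so it is not a linear combination of $1,u_1,\dots,u_d$. Hence there is a smooth $\zeta$, compactly supported in $\operatorname{int}K\setminus\{0\}$, with
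$$\int\zeta\,dx=0,\qquad\int u\zeta\,dx=0,\qquad\int g\zeta\,dx\ne0 .$$
For small $t$, the density $f+t\zeta$ is regular and has median $0$.

Since $\Delta u_1=-(d-1)u_1/|x|^2$, integration by parts shows that $\Lambda(u_1)$ changes by
$$\frac{(d+2)(d-1)}{d(d-2)}\int_K\frac{u_1}{|x|^2}\Big((f+t\zeta)^{1-2/d}-f^{1-2/d}\Big)dx .$$
The derivative at $t=0$ is a nonzero multiple of $\int g\zeta$. So $\beta(f+t\zeta)\ne0$ for all small $t\ne0$. ∎

Comparing Theorems 6 and 8 with (3) shows when delegation is worthwhile.

**Corollary 12.** *Let $d\ge2$. The ratio $\mathcal L^P(n)/\mathcal L^B(n)$ tends to zero if $f$ is symmetric and admissible, or if $f$ is regular and $d\le3$. For generic regular $f$, it tends to a positive constant when $d=4$, and grows like $n^{1-4/d}$ when $d\ge5$.*

## 5 Discussion and Related Work

| Population | $d=1,2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Any admissible (lower bound) | $n^{-2}$ | $n^{-2}$ | $n^{-2}\log n$ | $n^{-1-4/d}$ |
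| Symmetric regular, on a ball | $n^{-2}$ | $n^{-2}$ | $n^{-2}\log n$ | $n^{-1-4/d}$ |
| Symmetric regular, other supports | $n^{-2}$ | $n^{-2}$ | $n^{-7/4}$ | $n^{-1-3/d}$ |
| Symmetric admissible (upper bound, optimal exponent) | $n^{-2}$ | $n^{-5/3}$ | $n^{-3/2}$ | $n^{-1-2/d}$ |
| Regular (generic if $d\ge3$) | $n^{-2}$ | $n^{-4/3}$ | $n^{-1}$ | $n^{-4/d}$ |

*Table 1. The order of the loss with proxies. Without proxies it is $1/n$. The theorem of [7] is the upper bound for symmetric populations with $d=1$.*

Table 1 supports the use of proxies for decisions with few coordinates. With many coordinates, proxies still reduce the variance of the pull $F$ in a regular population, but they introduce a bias that generically outweighs this gain.

Later work on spatial proxy voting includes the placement of representative proxies [2] and strategic misreporting by proxies [4], both on the line. Meir, Sandomirskiy and Tennenholtz [11] found that weighting a random committee by its followers can be harmful with many binary issues, as measured by worst-case social cost. We know of no earlier rates for the proxy-weighted geometric median.

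The closest mathematical results concern Voronoi-weighted averages of a fixed function. Abadie and Imbens [1] identified a bias of order $n^{-2/d}$ in nearest-neighbor matching. Viel, Truquet and Yamane [18] proved a mean squared error bound $O(n^{-4/d})$ for $d\ge2$ and twice continuously differentiable integrands, on a class of supports that includes convex bodies. They also computed the leading bias when the averaging measure stays away from the boundary. The exponent in part 4 of Theorem 8 is therefore familiar. Lemma 10 adds the boundary term and handles the singularity of $u$.

Leluc et al. [10] obtained mean squared error $O(n^{-1-2/d})$ for a bias-corrected Voronoi rule with Lipschitz integrands, when balls of radius $r$ have mass comparable to $r^d$. Neither this bound nor that of [18] applies to the discontinuous function $u$, and in three dimensions both are larger than $n^{-2}$. Variances governed by a surface are known for Voronoi approximations of sets [9, 16].

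Several of our tools are borrowed. The cancellation is Sibson's identity [14]. Linearizing the geometric median is classical for equal weights [6]. The two sides of (6) are Hájek's projection bound and a form of the Efron–Stein inequality [8]. The cone argument in Theorem 6 is Stone's [15], and the packing argument is standard in nearest-neighbor theory [3]. The combination of martingales and local Poisson limits in Lemma 9 follows the method of Penrose and Yukich [13].

**Open questions.** For $d\ge2$ we assumed bounded support, and we have not evaluated $a_d$ and $b_d$ in closed form. We also assumed that every sampled agent votes. On the line, strategic participation leaves the proxy-weighted median unchanged [7], and it would be interesting to know whether it preserves the $1/n^2$ rate in the plane. Finally, [7] asks whether there are better weights than the number of followers. A concrete version of this question is whether other nonnegative weights restore the $1/n^2$ rate for all regular populations in three dimensions.
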